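# How many negative eigenvalues do quadratic underestimators of optimal value functions need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabl and Bomze showed that a copositive dual supplies all quadratic underestimators of the optimal value function of an all-quadratic problem. For use in Benders decomposition, they propose to look for those that are convex or only mildly nonconvex. We ask what this restriction costs, and measure nonconvexity by the index, that is, the number of negative eigenvalues. The cost can be exponential even if the value function is convex. For every $k\le n/3$ we construct a convex value function on the unit ball of $\mathbb R^n$ that is approximated within $\varepsilon$ by $(2/\varepsilon)^k$ underestimators of index $k$, but requires $(1/\varepsilon)^{\Omega(n)}$ underestimators of index $k-1$. We then show that this phenomenon stops at logarithmic index. At any fixed additional error, $N$ arbitrary quadratic underestimators of a Lipschitz convex function on the ball can be replaced by $n\cdot\mathrm{poly}(N)$ underestimators of index $O(\log N)$, at the price of doubling the original error. The logarithm is optimal, and the result extends to nonconvex value functions.

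## 1 Introduction

We consider two-stage problems

$$\inf_{x\in\mathcal F_0}\ f_0(x)+\phi(x),\qquad \phi(x):=\inf_y\{q(x,y):(x,y)\in\mathcal F\},\tag{1}$$

where $x\in\mathbb R^n$, the function $q$ is quadratic, and $\mathcal F$ is described by quadratic constraints. Benders decomposition replaces $\phi$ by the maximum of finitely many underestimators, called cuts. Classical cuts are affine. Gabl and Bomze [10] obtain quadratic cuts of any curvature from a copositive reformulation of the inner problem.

Their dual can return a nonconvex cut even when $\phi$ is convex [10, Example 4], and they treat this as a drawback. They suggest requiring a positive semidefinite Hessian, and leave the separation of convex or "manageable nonconvex" cuts to future work. A standard measure of manageability is the number of negative eigenvalues, which governs the effort of approximately minimizing a quadratic function [20].

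This raises a question that comes before separation: *how many negative eigenvalues must be allowed if the model is to stay small?* At a single point of a convex function, an affine cut is already tight. One might therefore expect negative curvature to be useless for convex $\phi$. We prove the following.

- Every single negative eigenvalue matters. For convex value functions, lowering the admissible number from $k$ to $k-1$ can raise the number of cuts from $(2/\varepsilon)^k$ to exponential in $n$ (Theorem 4). For $k=1$, the quadratic-over-linear function is an example.
- Logarithmically many are enough. If a convex $\phi$ has a model with $N$ arbitrary cuts, then it has a comparably accurate model of size $n\cdot\mathrm{poly}(N)$ in which every cut has $O(\log N)$ negative eigenvalues (Theorem 8). By the first result, this order is optimal.
- The upper bound extends to nonconvex $\phi$. If some model, of any size, uses $r$ negative eigenvalues per cut, then $O(r+\log N)$ suffice for a model of polynomial size.
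- The shape of the domain is essential. On a suitable convex subset of the ball, a model of polynomial size can require $\Omega(n)$ negative eigenvalues (Example 3).

### 1.1 Relation to prior work

Convex quadratic cuts for convex functions are constructed in [18, 19], and affine cuts for the quadratic-over-linear function are the perspective cuts of [9]. Known bounds on the number of cuts concern a fixed family of cuts. They include the rate $\varepsilon^{-n/2}$ for affine cuts [6] (see [14] for a recent treatment), the same rate for quadratics with a common Hessian [11], and bounds for generalized conjugacy cuts [22]. We know of no earlier comparison of cuts by their number of negative eigenvalues, and of no dimension-free bound on that number.

Nonnegative combinations of quadratics with at most one negative eigenvalue describe convex hulls of sets given by two or three inequalities, or by more under special hypotheses [4, 21]. Our upper bound also uses such combinations. It is approximate, but holds for any number of quadratics.

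Several of our tools are borrowed. Gaussian sampling preserves $N$ quadratic forms once the covariance is spread over about $\log N$ directions, an idea from rank reduction [17] (see also [2]). Reweighting a measure to shrink its covariance appears in [1, 7]. We also use greedy covering [13] and Lasry–Lions regularization [12].

## 2 Preliminaries, definitions, and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A\bullet B$ for the Frobenius product. The symmetric matrices of order $n$ form $\mathcal S^n$, the standard simplex is $\Delta_N$, and $e_i$ is the $i$-th unit vector. The closed unit ball $\mathbb B^n$ has volume $\kappa_n$. Both the ball and its boundary have $t$-nets with at most $(1+2/t)^n$ points.

A *cut* is a function $p(x)=x^{\mathsf T}Wx+w^{\mathsf T}x+\nu$ with $p\le\phi$ on $\operatorname{dom}\phi$. Its *index* is the number of negative eigenvalues of $W$, so convex cuts have index zero. It is *$\varepsilon$-accurate* at $x$ if $\phi(x)-p(x)\le\varepsilon$.

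An *$\varepsilon$-model* is a finite set of cuts that contains an $\varepsilon$-accurate cut for every $x\in\operatorname{dom}\phi$. Its index is the largest index of its members. We denote by $N_k(\phi,\varepsilon)$ the smallest size of an $\varepsilon$-model of index at most $k$.

### 2.1 Copositive optimization prerequisites

Let $\mathcal F$ be compact, and let its lifted convex hull be an affine slice $\{P\in\mathcal{CPP}:\mathcal A(P)=b\}$ of a closed convex cone with dual cone $\mathcal{COP}$. By [10, Theorems 7 and 8],

$$\phi(x)=\sup_{\lambda,w,W}\{b^{\mathsf T}\lambda+w^{\mathsf T}x+x^{\mathsf T}Wx:\ Q-\mathcal A^*(\lambda)-\mathcal B_2^*(w,W)\in\mathcal{COP}\}.\tag{2}$$

Here $Q$ represents $q$, and $\mathcal B_2$ extracts the first-stage blocks of $P$. Moreover, every cut arises from a feasible point of (2) after an arbitrarily small decrease of its constant term. Bounding the index therefore means restricting the dual variable $W$, and our lower bounds apply to every rule for selecting dual solutions. The proofs do not otherwise use (2).

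### 2.2 Main assumptions

**Assumption 1.** The set $\mathcal F$ is compact and $\operatorname{dom}\phi=\mathbb B^n$.

**Assumption 2.** The function $\phi$ is $1$-Lipschitz on $\mathbb B^n$.

For a ball of radius $R$ and a Lipschitz constant $L$, all errors are to be read in units of $LR$. We assume nothing about the coefficients of the cuts, because they can be bounded at a small loss.

**Proposition 1.** *Under Assumptions 1 and 2, let $0<\varepsilon\le1$ and $0<\eta\le1/4$. Every $\varepsilon$-model can be replaced by an $(\varepsilon+5\eta)$-model of no larger size and index whose cuts are $(22/\eta^2)$-Lipschitz on $\mathbb B^n$.*

*Proof.* We may assume $\phi(0)=0$, so that $|\phi|\le1$. Keep only those cuts $p$ that are $\varepsilon$-accurate at some $x_0\in(1-2\eta)\mathbb B^n$. For these, $p(x_0)\ge-2$.

Since $p\le1$ on $\mathbb B^n$, the S-lemma [16] gives $\mu\ge0$ with

$$p(y)\le1+\mu(\|y\|^2-1)\qquad\text{for all }y\in\mathbb R^n.$$

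Hence $W\preceq\mu I$. Taking $y=x_0$ and using $1-\|x_0\|^2\ge3\eta$ gives $\mu\le1/\eta$. Put $K:=5/\eta^2$ and

$$\tilde p(x):=\max_{y\in\mathbb R^n}\{p(y)-K\|x-y\|^2\}.$$

This is a quadratic function with $\tilde p\ge p$. Each eigenvalue $\omega$ of $W$ is replaced by $K\omega/(K-\omega)$, which has the same sign and lies in $[-K,K]$.

Let $\|x\|\le1-\eta$ and $t=\|x-y\|$. If $t\le\eta$, then $p(y)\le\phi(y)\le\phi(x)+\eta$. If $t>\eta$, then

$$p(y)\le\phi(x)+2+(2t+t^2)/\eta\le\phi(x)+Kt^2.$$

Thus $\tilde p\le\phi+\eta$ on $(1-\eta)\mathbb B^n$. For $\|h\|=\eta$ it follows that

$$\nabla\tilde p(x_0)^{\mathsf T}h-5\le\tilde p(x_0+h)-\tilde p(x_0)\le2\eta+\varepsilon\le2.$$

Consequently $\|\nabla\tilde p\|\le7/\eta+4K\le22/\eta^2$ on $\mathbb B^n$.

The function $x\mapsto\tilde p((1-2\eta)x)-3\eta$ is then a cut. It is $(\varepsilon+5\eta)$-accurate at $x$ whenever $p$ is $\varepsilon$-accurate at $(1-2\eta)x$. ∎

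## 3 Underestimators with few negative eigenvalues

### 3.1 Lower bounds via matrix-fractional functions

Write $x=(u,v)\in\mathbb R^m\times\mathbb R^k$, with $n=m+k$. We call a linear map $G:\mathbb R^k\to\mathcal S^m$ a *$(d,\theta)$-pencil* if the following holds for every unit vector $e$: we have $\|G(e)\|\le1$, and one of $\pm G(e)$ has at least $d$ eigenvalues that are at least $\theta$. For $k=1$, the map $G(v)=vI$ is an $(m,1)$-pencil. For larger $k$ we use the random construction behind Dvoretzky's theorem for the spectral norm [8].

**Proposition 2.** *If $m\ge32$ and $1\le k\le m/2$, there is a $(\lceil m/3000\rceil,1/64)$-pencil.*

*Proof.* Let $b=\lfloor m/2\rfloor$, so that $b\ge\max\{16,k\}$. Let $\Gamma(v)=\sum_iv_i\Gamma_i$, where the $\Gamma_i$ are independent standard Gaussian $b\times b$ matrices.

The maximum of $y^{\mathsf T}\Gamma(v)z$ over unit vectors $y,z,v$ is at most twice the maximum over three $1/6$-nets, each with at most $13^b$ points. Its expectation is thus at most $2\sqrt{6b\ln13}\le8\sqrt b$. Hence it is at most $16\sqrt b$ with probability at least $1/2$.

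A standard Gaussian $b^2\times k$ matrix has smallest singular value at least $b-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [5, Theorem II.13]. With $t=b/4$, we get $\|\Gamma(v)\|_F\ge b\|v\|/2$ for all $v$, with probability greater than $1/2$.

Fix an outcome with both properties and divide $\Gamma$ by $16\sqrt b$. For every unit vector $e$ we then have $\|\Gamma(e)\|\le1$ and $\|\Gamma(e)\|_F^2\ge b/1024$. So at least $b/1024-b/4096\ge m/3000$ singular values of $\Gamma(e)$ are at least $1/64$. Take

$$G(v)=\begin{pmatrix}0&\Gamma(v)\\ \Gamma(v)^{\mathsf T}&0\end{pmatrix},$$

padded with a zero row and column if $m$ is odd. ∎

With a pencil we associate the function

$$\phi(u,v):=u^{\mathsf T}(3I+G(v))^{-1}u,\qquad (u,v)\in\mathbb B^n.\tag{3}$$

It has the form (1), with objective $u^{\mathsf T}y$ and constraints $(3I+G(v))y=u$ and $(u,v)\in\mathbb B^n$. It is convex, being the maximum over $y$ of the affine functions $2u^{\mathsf T}y-y^{\mathsf T}(3I+G(v))y$. The maximizer satisfies

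$$\|y\|^2\le\frac{1-\|v\|^2}{(3-\|v\|)^2}\le\frac18,$$

so $\|\nabla\phi\|^2\le4\|y\|^2+\|y\|^4<1$. Hence both assumptions hold.

The next proposition shows that a cut which is convex along one $v$-direction can be accurate only on a tiny set.

**Proposition 3.** *Let $\phi$ be given by (3) for a $(d,\theta)$-pencil, and let $e\in\mathbb R^k$ be a unit vector. Let $p$ be a quadratic function that is convex in the direction $(0,e)$ and satisfies $p\le\phi$ at all points $(u,te)$ with $\|u\|\le3/4$ and $|t|\le1/32$. Then*

$$T:=\{u\in\tfrac12\mathbb B^m:\ \phi(u,0)-p(u,0)\le\varepsilon\}$$

*occupies at most the fraction $\big(10^6m\varepsilon/(\theta^2d)\big)^{d/2}$ of the volume of $\tfrac12\mathbb B^m$.*

*Proof.* For $|s|\le1$ we have $(3+s)^{-1}\le1/3-s/9+s^2/18$. Apply this to $tG(e)$, and use the convexity of $p$ along $(0,e)$. We obtain

$$0\le\phi(u,te)-p(u,te)\le D(u)+tH(u)+t^2/18\qquad(\|u\|\le3/4,\ |t|\le1/32).\tag{4}$$

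Here $D(u):=\phi(u,0)-p(u,0)$ is quadratic, and $H(u)$ equals $-u^{\mathsf T}G(e)u/9$ plus an affine function.

Choose a $d$-dimensional subspace $U$ with $|a^{\mathsf T}G(e)a|\ge\theta$ for all unit vectors $a\in U$. Suppose that $z\pm sa\in T$ for such an $a$ and some $s>0$. Then $s\le1/2$. Put $\tau=s+1/4$. The four points $z\pm sa$ and $z\pm\tau a$ have norm at most $3/4$.

The average of $D(z+\sigma a)$ and $D(z-\sigma a)$ has the form $D(z)+\beta\sigma^2$, with $D(z)\ge0$. Its ratio to $\sigma^2$ is therefore nonincreasing in $\sigma>0$. The average is at most $\varepsilon$ at $\sigma=s$, and hence at most $\varepsilon\tau^2/s^2$ at $\sigma=\tau$. Since $D\ge0$ at all four points, we conclude that

$$D\le\frac{9\varepsilon}{8s^2}\quad\text{at all four points.}$$

The corresponding averages of $H$ at $\sigma=\tau$ and $\sigma=s$ differ by at least $\theta(\tau^2-s^2)/9\ge\theta/144$. So $|H|\ge\theta/288$ at one of the four points. At that point, (4) with $|t|=\theta/32$ and the appropriate sign gives $D\ge\theta^2/18432$. Comparing the two bounds yields $s\le144\sqrt\varepsilon/\theta$.

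Every translate of $U$ therefore meets $T$ in a set of diameter at most $\ell:=288\sqrt\varepsilon/\theta$. By Fubini's theorem, the volume fraction of $T$ is at most $(2\ell)^d\kappa_d\kappa_{m-d}/\kappa_m$. The inclusion

$$\sqrt{d/m}\,\mathbb B^d\times\sqrt{1-d/m}\,\mathbb B^{m-d}\subseteq\mathbb B^m$$

gives $\kappa_d\kappa_{m-d}/\kappa_m\le(3m/d)^{d/2}$. Finally, $12\cdot288^2<10^6$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $n\ge48$ and $1\le k\le n/3$, some convex optimal value function $\phi$ satisfies Assumptions 1 and 2, and for all $0<\varepsilon\le c$,*

$$N_k(\phi,\varepsilon)\le(2/\varepsilon)^k,\qquad N_{k-1}(\phi,\varepsilon)\ge(c/\varepsilon)^{cn}.$$

*Proof.* Take (3) with the pencil from Proposition 2. For $\lambda\in\mathbb B^k$, define

$$p_\lambda(u,v):=u^{\mathsf T}(3I+G(\lambda))^{-1}u-\frac{\|v-\lambda\|^2}{16\varepsilon}-\frac\varepsilon4.\tag{5}$$

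This function has index $k$. With $t=\|v-\lambda\|$, the resolvent identity gives

$$\|(3I+G(v))^{-1}-(3I+G(\lambda))^{-1}\|\le t/4.$$

Therefore, on $\mathbb B^n$,

$$\frac{(t-2\varepsilon)^2}{16\varepsilon}\le\phi-p_\lambda\le\frac{(t+2\varepsilon)^2}{16\varepsilon}.$$

So $p_\lambda$ is a cut, and it is $\varepsilon$-accurate whenever $t\le2\varepsilon$. Letting $\lambda$ range over a $2\varepsilon$-net of $\mathbb B^k$ proves the upper bound.

A cut of index at most $k-1$ cannot have a Hessian that is negative definite on the $k$-dimensional $v$-space. It is thus convex in some direction $(0,e)$, and Proposition 3 applies. For an $\varepsilon$-model, the resulting sets $T$ cover $\frac12\mathbb B^m$. Hence its size is at least

$$\left(\frac{\theta^2d}{10^6m\varepsilon}\right)^{d/2}.\tag{6}$$

Since $\theta=1/64$, $d\ge m/3000$ and $m\ge2n/3$, the lower bound follows. ∎

**Example 1.** For $k=1$ and $G(v)=vI$, the same proof gives

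$$\phi(u,v)=\frac{\|u\|^2}{3+v},\qquad N_1(\phi,\varepsilon)\le\frac2\varepsilon,\qquad N_0(\phi,\varepsilon)\ge(10^6\varepsilon)^{-(n-1)/2}.$$

For fixed $n$, affine cuts achieve $O(\varepsilon^{-n/2})$. So convex quadratic cuts barely improve on affine ones, while one negative eigenvalue removes the dependence on $n$ entirely.

The gap already occurs for linear second stages. Indeed,

$$\phi(u,v)=\min\{y:\|(2u,\,y-3-v)\|\le y+3+v\}.$$

The polyhedral approximation of the second-order cone in [3] yields a linear program of size $O(n\log(1/\varepsilon))$ whose value function is uniformly within $\varepsilon$ of $\phi$. Such a perturbation changes the error of a model by at most $2\varepsilon$, after a shift of its cuts.

### 3.2 Upper bounds via aggregation

We now turn a small model of large index into a small model of small index. In general, this requires new cuts.

**Example 2.** Let $\phi=0$, and split $x$ into $N$ blocks $x^{(j)}$ of equal length. The cuts $-\|x^{(j)}\|^2$ form a $(1/N)$-model, and each has index $n/N$. We may add $\mu(\|x\|^2-1)$ to a cut, since this term is nonpositive on the ball. Lowering the index of a single cut in this way requires $\mu\ge1$, which ruins its accuracy at the origin. For the average of all $N$ cuts, however, $\mu=1/N$ suffices and produces the constant cut $-1/N$.

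Until Theorem 7, we fix the following data:

- a $1$-Lipschitz function $\phi$ on $\mathbb B^n$;
- an $\varepsilon$-model $q_1,\dots,q_N$, with matrices $W_1,\dots,W_N$;
- an $\varepsilon'$-model $\mathcal R$ of index at most $r$.

All these cuts are assumed to be $1$-Lipschitz on $\mathbb B^n$. Comparing gradients at opposite points shows that their matrices have norm at most $1/2$. For $0<\gamma\le1/2$, we put

$$k_0:=\lceil\gamma^{-2}\ln(3N)\rceil,\qquad k:=k_0+\lceil r/\gamma\rceil.\tag{7}$$

On all of $\mathbb R^n$, define

$$f:=\max_jq_j,\qquad\psi:=\max_{p\in\mathcal R}p,\qquad\rho(z):=\max\{\|z\|^2-1,0\}.$$

If $\|z\|=1+t>1$, each cut changes by at most $t+t^2/2=\rho(z)/2$ between $z/\|z\|$ and $z$. Consequently,

$$f-\varepsilon'-\rho\le\psi\le f+\varepsilon+\rho\qquad\text{on }\mathbb R^n.\tag{8}$$

**Proposition 5.** *Let $z$ be Gaussian with $\mathbb E\|z\|^2\le1$ and covariance $\Sigma\preceq(2/k_0)I$. Then*

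$$\mathbb E\rho(z)\le\tfrac32\gamma,\qquad\mathbb Ef(z)\le\max_j\mathbb Eq_j(z)+\tfrac72\gamma.$$

*Proof.* Let $\bar z=\mathbb Ez$ and $\sigma=2/k_0$. We have

$$\operatorname{Var}\|z\|^2=4\bar z^{\mathsf T}\Sigma\bar z+2\operatorname{tr}\Sigma^2\le4\sigma.$$

The expected positive part of a centered variable is at most half its standard deviation. So $\mathbb E\rho(z)\le\sqrt\sigma\le\frac32\gamma$.

For fixed $j$, diagonalizing $\Sigma^{1/2}W_j\Sigma^{1/2}$ gives

$$Y_j:=q_j(z)-\mathbb Eq_j(z)=\sum_i\big(b_ig_i+\mu_i(g_i^2-1)\big),$$

with independent standard normal variables $g_i$. Since $\|\nabla q_j(\bar z)\|\le1$ and $\operatorname{tr}\Sigma\le1$, the coefficients satisfy

$$\sum_ib_i^2\le\sigma,\qquad|\mu_i|\le\sigma/2,\qquad\sum_i\mu_i^2\le\tfrac14\operatorname{tr}\Sigma^2\le\sigma/4.$$

For $t=\gamma/\sigma$ we have $|2t\mu_i|\le1/2$, so

$$\ln\mathbb Ee^{tY_j}=\sum_i\left(\frac{t^2b_i^2}{2(1-2t\mu_i)}-\frac12\ln(1-2t\mu_i)-t\mu_i\right)\le t^2\sum_i(b_i^2+2\mu_i^2)\le\frac32t^2\sigma.$$

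Therefore $\mathbb E\max_jY_j\le(\ln N)/t+\frac32t\sigma\le2\gamma+\frac32\gamma$. ∎

The next proposition is the core of the argument. It yields one cut of small index that is accurate on average over a whole distribution of points.

**Proposition 6.** *Let $\pi$ be a finitely supported probability measure on $\mathbb B^n$ with covariance at most $I/k_0$. Suppose that one cut $q_i$ is $\varepsilon$-accurate on its entire support. Then there are $\lambda\in\Delta_N$ and $\mu\in[0,1/2]$ such that*

$$p(x):=\sum_j\lambda_jq_j(x)+\mu(\|x\|^2-1)$$

*is a cut of index at most $k$ and satisfies $\mathbb E_\pi(\phi-p)\le2\varepsilon+\varepsilon'+7\gamma$.*

*Proof.* Put $s:=1-\mathbb E_\pi\|x\|^2\in[0,1]$ and

$$\mathcal M:=\{S\in\mathcal S^n:\ 0\preceq S\preceq I/k,\ \operatorname{tr}S\le s\}.$$

Fix $S\in\mathcal M$. Let $z_0$ be Gaussian with the mean and covariance of $\pi$. Let $z=z_0+\xi$, where $\xi$ is an independent centered Gaussian vector with covariance $S$. Proposition 5 applies to both $z_0$ and $z$.

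Given $z_0$, choose a member of $\mathcal R$ that attains $\psi(z_0)$. Its matrix $W$ has at most $r$ negative eigenvalues, each at least $-1/2$. Hence $W\bullet S\ge-r/(2k)\ge-\gamma/2$, which shows that

$$\mathbb E\psi(z)\ge\mathbb E\psi(z_0)-\gamma/2.$$

The expectation of a quadratic function depends only on the first two moments. Using (8) and Proposition 5, we obtain

$$\begin{aligned}
\mathbb E_\pi\phi-\varepsilon\le\mathbb E_\pi q_i=\mathbb Eq_i(z_0)
&\le\mathbb E\psi(z_0)+\varepsilon'+\tfrac32\gamma\\
&\le\mathbb E\psi(z)+\varepsilon'+2\gamma\\
&\le\mathbb Ef(z)+\varepsilon+\varepsilon'+\tfrac72\gamma\\
&\le\max_j\big(\mathbb E_\pi q_j+W_j\bullet S\big)+\varepsilon+\varepsilon'+7\gamma.
\end{aligned}$$

This holds for every $S$ in the compact convex set $\mathcal M$. By the minimax theorem, there is $\lambda\in\Delta_N$ such that $q_\lambda:=\sum_j\lambda_jq_j$ and its matrix $W_\lambda$ satisfy

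$$\mathbb E_\pi q_\lambda+W_\lambda\bullet S\ge\mathbb E_\pi\phi-2\varepsilon-\varepsilon'-7\gamma\qquad\text{for all }S\in\mathcal M.\tag{9}$$

If $q_\lambda$ has index at most $k$, take $\mu=0$ and $S=0$.

Otherwise, let $-\mu<0$ be the $(k+1)$-st smallest eigenvalue of $W_\lambda$, so that $\mu\le1/2$. Then $W_\lambda+\mu I$ has at most $k$ negative eigenvalues. Let $P$ be the orthogonal projector onto the span of eigenvectors for the $k$ smallest eigenvalues. The matrix $S=(s/k)P$ belongs to $\mathcal M$, and $W_\lambda\bullet S\le-\mu s$. Since $\mathbb E_\pi p=\mathbb E_\pi q_\lambda-\mu s$, the estimate follows from (9).

In both cases, $p\le q_\lambda\le\phi$ on $\mathbb B^n$. ∎

It remains to find such measures $\pi$ inside an arbitrary finite set of points.

**Theorem 7.** *Let $\phi$ be $L$-Lipschitz on $\mathbb B^n$. Suppose that it has an $\varepsilon$-model of size $N$ and an $\varepsilon'$-model of index at most $r$, both consisting of $L$-Lipschitz cuts. For $0<\gamma\le1/2$ and $k_0,k$ as in (7),*

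$$N_k(\phi,\ 2\varepsilon+\varepsilon'+9L\gamma)\le n\,e^{2k_0}.$$

*Proof.* By scaling, we may take $L=1$. Put $E:=2\varepsilon+\varepsilon'$. If $E\ge2$, the constant cut $\min\phi$ suffices, so assume $E<2$.

Let $X\subset\mathbb B^n$ be finite and nonempty. Some $q_i$ is $\varepsilon$-accurate on a subset $Y\subseteq X$ with $|Y|\ge|X|/N$. The function

$$Z(a):=\sum_{y\in Y}\exp(-k_0\|y-a\|^2/2)$$

tends to zero at infinity, so it has a maximizer $a\in\mathbb R^n$. For this $a$, define a probability measure on $Y$ by

$$\pi(y):=\exp(-k_0\|y-a\|^2/2)/Z(a).$$

The second-order condition for a maximum reads

$$0\succeq\nabla^2\ln Z(a)=k_0^2\operatorname{Cov}(\pi)-k_0I.$$

Thus Proposition 6 applies to $\pi$. Moreover, $Z(a)\ge Z(0)\ge|Y|e^{-k_0/2}$, so every point has mass at most $e^{k_0/2}/|Y|$.

Let $p$ be the cut from Proposition 6. Since $\phi-p\ge0$, Markov's inequality shows that $p$ is $(E+8\gamma)$-accurate on a set of $\pi$-measure at least $\gamma/(E+8\gamma)\ge\gamma/6$. This set contains at least $\beta|X|$ points, where

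$$\beta:=\frac{\gamma e^{-k_0/2}}{6N}.$$

Now start with a $(\gamma/3)$-net of $\mathbb B^n$ having at most $(7/\gamma)^n$ points. Repeatedly apply this construction to the points not yet covered. Each step removes at least the fraction $\beta$ of them, so none remain after at most $1+n\ln(7/\gamma)/\beta$ steps.

Each function $\phi-p$ is $3$-Lipschitz, so the resulting cuts form an $(E+9\gamma)$-model. Finally, (7) gives $k_0\ge5$, $1/\gamma\le\sqrt{k_0}$ and $N\le e^{k_0/4}$. The number of steps is therefore at most

$$1+6n\sqrt{k_0}\,\ln(7\sqrt{k_0})\,e^{3k_0/4}\le n\,e^{2k_0}.\qquad∎$$

We can now drop the restriction on the cuts.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon,\varepsilon',\delta\in(0,1]$, and suppose that $\phi$ has an $\varepsilon$-model of size $N$.*

1. *If $\phi$ also has an $\varepsilon'$-model of index at most $r$, of any size, then it has a $(2\varepsilon+\varepsilon'+\delta)$-model with*
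$$\text{size}\le n\,(3N)^{C\delta^{-6}},\qquad\text{index}\le C\big(\delta^{-6}\ln(3N)+\delta^{-3}r\big).$$
2. *If $\phi$ is convex, then it has a $(2\varepsilon+\delta)$-model with*
$$\text{size}\le n\,(3N)^{C\delta^{-6}},\qquad\text{index}\le C\delta^{-6}\ln(3N).$$

*Proof.* For part 1, apply Proposition 1 to both models with $\eta=\delta/30$. Then apply Theorem 7 with $L=22/\eta^2$ and $\gamma=\delta/(18L)$. The resulting error is

$$2(\varepsilon+5\eta)+(\varepsilon'+5\eta)+9L\gamma=2\varepsilon+\varepsilon'+\delta.$$

Since $1/\gamma=O(\delta^{-3})$, the bounds on size and index follow from (7).

For part 2, supporting affine functions at sufficiently many interior points form a $(\delta/2)$-model of index zero. Apply part 1 with $r=0$, $\varepsilon'=\delta/2$, and $\delta/2$ in place of $\delta$. ∎

**Remark.** The logarithm in part 2 is optimal. Fix $\varepsilon$ and $\delta$ with $2\varepsilon+\delta\le c/2$, and take $\phi$ from Theorem 4. It has an $\varepsilon$-model of size $N\le(2/\varepsilon)^k$. Yet every $(2\varepsilon+\delta)$-model of index below $k$ has at least $2^{cn}$ cuts, and $k\ge\ln N/\ln(2/\varepsilon)$. For $k=o(n)$, this exceeds every polynomial in $n$ and $N$.

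The next example shows that Assumption 1 is more than a convenience.

**Example 3.** Take $\phi$ from Theorem 4 with $k=\lfloor n/3\rfloor$, and fix $0<\varepsilon\le\min\{c,1/2\}$. Restrict $\phi$ to the convex domain

$$\mathcal D:=\{(u,v)\in\mathbb B^n:\ v\in\mathbb B_1^k+\varepsilon\mathbb B^k\},$$

where $\mathbb B_1^k$ is the unit ball of the $1$-norm. This restriction can be written into $\mathcal F$ with additional second-stage variables. Cuts now need to be valid only on $\mathcal D$.

By Maurey's lemma [15], the averages of $\lceil\varepsilon^{-2}\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_k\}$ form an $\varepsilon$-net of $\mathbb B_1^k$. The corresponding cuts (5) form an $\varepsilon$-model on $\mathcal D$. Its size is at most $(2k+1)^{\lceil\varepsilon^{-2}\rceil}$, which is polynomial in $n$.

Now consider a cut of index at most $\varepsilon^2k$. Let $P$ project onto the negative eigenspace of the $v$-block of its matrix. Since $\operatorname{tr}P\le\varepsilon^2k$, some $i$ satisfies $\|Pe_i\|\le\varepsilon$. Put

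$$e:=\frac{e_i-Pe_i}{\|e_i-Pe_i\|}.$$

The cut is convex in the direction $(0,e)$, and $te\in\mathbb B_1^k+\varepsilon\mathbb B^k$ for $|t|\le1/2$. Hence Proposition 3 applies. Every $(c/2)$-model on $\mathcal D$ of index at most $\varepsilon^2k$ therefore has at least $2^{cn}$ cuts.

## 4 An application example

Uniform approximation is more than Benders decomposition needs, since the method only has to close the gap for one first-stage objective. The separation persists for this weaker task. Take $\phi$ from (3), let $\mathcal F_0=\mathbb B^n$, and put

$$f_0(u,v):=-\frac{\|u\|^2}{3}+\frac{\|v\|^2}{16\varepsilon}.$$

Let $v^*$ be the optimal value of (1). A finite set $\mathcal P$ of cuts gives the lower bound

$$v(\mathcal P):=\min_{x\in\mathbb B^n}\Big\{f_0(x)+\max_{p\in\mathcal P}p(x)\Big\}.$$

**Proposition 9.** *A single cut of index $k$ gives $v(\mathcal P)\ge v^*-\varepsilon/4$. If all cuts in $\mathcal P$ have index below $k$ and $v(\mathcal P)\ge v^*-\varepsilon$, then*

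$$|\mathcal P|\ge\left(\frac{\theta^2d}{2\cdot10^6m\varepsilon}\right)^{d/2}.$$

*Proof.* The cut $p_0$ from (5) satisfies $f_0+p_0\equiv-\varepsilon/4$. Evaluating $f_0+\phi$ at the origin gives $v^*\le0$. Hence $-\varepsilon/4\le v^*\le0$, which proves the first claim.

If $v(\mathcal P)\ge v^*-\varepsilon$, then for all $u\in\mathbb B^m$,

$$\max_{p\in\mathcal P}p(u,0)\ge\frac{\|u\|^2}3-\frac54\varepsilon\ge\phi(u,0)-2\varepsilon.$$

The covering argument for (6) now applies with $2\varepsilon$ in place of $\varepsilon$. ∎

For the quadratic-over-linear function and small fixed $\varepsilon$, any Benders method that adds one convex quadratic cut per iteration thus needs exponentially many iterations on this instance. This holds however the cuts are selected. The objective $f_0$ is nonconvex here, and some nonconvexity is unavoidable: if $f_0$ and $\mathcal F_0$ were convex as well, a separating affine cut would certify the optimal value.

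Conversely, Theorem 8 yields an iteration bound for every continuous $f_0$ and every nonempty compact $\mathcal F_0\subseteq\mathbb B^n$. At each minimizer of the master problem, add the highest cut of the model from that theorem. If this cut is already present, the gap is at most the error of the model. The number of iterations therefore exceeds the size of the model by at most one.

## Conclusion and future research

Requiring quadratic underestimators to be convex can cost exponentially many cuts, even when the value function is convex, and the same holds for every fixed bound on their index. On the ball and at fixed accuracy, allowing $\Theta(\log N)$ negative eigenvalues is necessary and sufficient to compete with $N$ arbitrary cuts for a convex value function. In this sense, logarithmic index is the right meaning of a manageable nonconvex cut.

Two questions remain open. First, we have not determined the optimal dependence on $\delta$, which is $\delta^{-6}$ in Theorem 8 and $\delta^{-2}$ when the given cuts are $1$-Lipschitz. Second, our upper bound concerns the size of a model and not the effort of finding it. Each cut in Proposition 6 comes from one semidefinite program, but the covering in Theorem 7 runs through a net of exponential size. An efficient selection rule for (2) that attains the bound would be of direct algorithmic use.
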